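# Finite Windows for Partially Observable Stochastic Reachability: Sharp Bounds under Posterior Mixing

Claude

*Autonomous unpublished manuscript*

**Abstract.** The information state for the safety problem of a partially observable system carries one indicator of the safe set for every past time step. We ask how many of these indicators are needed. We study controllers that keep the ordinary posterior from $L$ steps ago, together with the last $L$ inputs and observations. If consecutive states have maximal correlation at most $\rho<1$ given the observations, then for $L$ above an explicit threshold a dynamic program on this statistic gives the optimal failure probability with relative error $O(\rho^{L/2})$. If consecutive states satisfy the stronger condition of hypercontractivity with parameter $\rho$, then these controllers achieve at least the optimal safety probability raised to the power $1+\frac{1+\rho}{(1-\rho)(L+1)}$. Both bounds are independent of the horizon, the dimension and the safe set. Finite systems show that the rate $\sqrt\rho$ and the exponent are each optimal under the corresponding assumption. The results apply to switched affine systems with nondegenerate Gaussian noise, bounded Kalman covariance and observed modes that do not depend on the continuous state. For these systems the statistic is finite dimensional.

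## 1 Introduction

In the safety problem of stochastic reachability, a controller must keep the state in a set $K$ for $N$ steps with the greatest possible probability. Abate et al. (2008) solved it for fully observed hybrid systems by dynamic programming (DP) with a multiplicative cost.

Under partial observation, the posterior of the current state is not sufficient for control. Ding et al. (2013) restore sufficiency by appending a bit that records past safety. Lesser and Oishi (2014) instead derive an information state that is cut off to $K$ at every step, and Bäuerle and Rieder (2017) give exact reductions for general risk-sensitive criteria. The repeated cutting destroys Gaussianity even for a one-room thermostat. Lesser and Oishi therefore call for tractable statistics, and for a comparison with controllers that use only the posterior.

Later work gives approximations of two kinds. For safety, Lesser and Oishi (2017) use grids and Gaussian mixtures. Their error bounds are absolute, accumulate over time and depend on $K$. Barrier methods (e.g. Zhao et al., 2026) certify a particular controller rather than its distance from the optimum. For additive costs, finite windows are near optimal under filter stability or observability (Kara and Yüksel, 2022; Golowich et al., 2022; Demirci et al., 2024; Kim, 2026), also with additive constraints (Zaccaria et al., 2026). These arguments rely on the filter forgetting its past. The safety information state can fail to forget even when the system mixes rapidly.

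We ask what is lost if the cutting is applied only during the last $L$ steps, while older data are processed by the ordinary filter. The case $L=0$ is the posterior, and $L=N$ is the exact information state. Under mixing assumptions that do not involve $K$, we obtain:

1. a DP whose *relative* error in failure probability is $O(\rho^{L/2})$;
2. a bound of order $1/L$ on the relative loss in the logarithm of the safety probability, which remains informative over arbitrarily long horizons;
3. examples showing that the rate in the first bound and the constant in the second are optimal.

For $L=0$, this identifies the worst-case cost of using only the posterior in a hypercontractive system: the safety probability is raised to the power $2/(1-\rho)$. We know of no earlier bounds of either kind that are uniform in the horizon, the dimension and the safe set.

Several ingredients are borrowed. Without control or observations, our approximation is the product-type approximation of Glaz and Johnson (1984). Exterior products were used for filter stability by Atar and Zeitouni (1997). Lemma 2 is a feedback counterpart of the Gaussian decoupling inequality of Chen et al. (2015). The proof of Theorem 2 adapts the marginal matching of Derman and Strauch (1966), and averages an information bound over a window in the spirit of Sharan et al. (2018).

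Section 2 gives the model and assumptions. Section 3 introduces the truncated information state and states the results. Section 4 verifies the assumptions for two classes of systems, and Section 5 concludes. All proofs are in the Appendix.

## 2 Partially Observable Stochastic Hybrid Systems

**Definition 1.** A *system* consists of Borel spaces $\mathcal S$, $\mathcal U$, $\mathcal Y$ of states, inputs and observations, an initial law $b_0$, a Borel transition kernel $\tau$, and a Borel observation density $\gamma$ with respect to a probability measure $\nu$. It evolves by
$$s_0\sim b_0,\qquad s_{k+1}\sim\tau(\cdot\mid s_k,u_k),\qquad y_{k+1}\sim\gamma(y\mid s_{k+1},u_k)\,\nu(dy).$$
The system is *finite* if all three spaces are finite.

The hybrid systems of Lesser and Oishi (2014) have $\mathcal S=X\times\mathcal Q$, and $\nu$ is the law of an observation after their change of measure. Time-varying data can be handled by including a clock in the mode.

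The information vector is $i_k=(u_0,\dots,u_{k-1},y_1,\dots,y_k)$. A policy $\pi\in\Pi$ is a sequence of Borel maps $u_k=\mu_k(i_k)$. We write $\mathbb P$ and $\mathbb E$ for the law and expectation that it induces. The *posterior* $b_k=\mathbb P[s_k\in\cdot\mid i_k]$ is obtained from $(b_{k-1},u_{k-1},y_k)$ by Bayes' rule.

### 2.1 Posterior Mixing

Fix $\rho\in(0,1)$. Each assumption below concerns the conditional law of $(s_j,s_{j+1})$ given $i_k$. It is required almost surely, for every policy and all $j<k$.

**Assumption 1 (maximal correlation).** Under this law, all square integrable $f,g$ satisfy
$$\operatorname{Cov}\big(f(s_j),g(s_{j+1})\big)^2\le\rho^2\operatorname{Var}f(s_j)\,\operatorname{Var}g(s_{j+1}).$$

**Assumption 2 (hypercontractivity).** Under this law, all $f,g\ge0$ satisfy
$$\mathbb E\big[f(s_j)g(s_{j+1})\big]\le\|f(s_j)\|_{1+\rho}\,\|g(s_{j+1})\|_{1+\rho}.$$

Assumption 1 says that conditional expectation, in either direction, multiplies variances by at most $\rho^2$. Expanding around $f=g=1$ shows that Assumption 2 implies Assumption 1.

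## 3 Reachability with a Finite Window

### 3.1 Cost Function

For a Borel set $K\subseteq\mathcal S$ and a horizon $N$, let
$$r_K(\pi)=\mathbb P[s_0,\dots,s_N\in K],\qquad r^*=\sup_{\pi\in\Pi}r_K(\pi).$$
For an integer $L\ge0$, define the *window statistic*
$$\xi_k=(b_t,\ u_t,\dots,u_{k-1},\ y_{t+1},\dots,y_k),\qquad t=\max(k-L,0).$$
It is updated recursively from $u_k$ and $y_{k+1}$. Let $\Pi_L$ be the set of policies of the form $u_k=\mu_k(\xi_k)$, and let $r_L^*=\sup_{\pi\in\Pi_L}r_K(\pi)$.

**Definition 2 (Problem Statement).** With bounds that depend only on $\rho$ and $L$, we wish to

1. approximate $r^*$ and find a near-optimal policy by DP on $\xi_k$;
2. determine how far $r_L^*$ can fall below $r^*$.

### 3.2 Truncated Information State

The update operator of Lesser and Oishi is
$$T_{u,y}[\sigma](ds')=\gamma(y\mid s',u)\int_K\tau(ds'\mid s,u)\,\sigma(ds).$$
With $t=\max(k-L,0)$, the *truncated information state* is the probability measure
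$$\sigma_k^L\ \propto\ T_{u_{k-1},y_k}\cdots T_{u_t,y_{t+1}}[b_t].\tag{1}$$
If the right side vanishes, we set $\sigma_k^L=b_k$. Thus $\sigma^L_k$ is a function of $\xi_k$, and it is the law of $s_k$ given $i_k$ and $s_t,\dots,s_{k-1}\in K$. The exact normalized information state is $\sigma_k=\sigma_k^k$.

Write $\sigma(g)=\int g\,d\sigma$ and $\alpha_k=\mathbb P[s_0,\dots,s_{k-1}\in K\mid i_k]$. The first lemma shows that truncation matters little on histories where survival is plausible.

**Lemma 1.** *Under Assumption 1, for every policy and all bounded Borel functions $g_k=g_k(\cdot\,;i_k)$ on $\mathcal S$,*
$$\sum_{k=1}^N\mathbb E\Big[\alpha_k^2\,\big|\sigma_k(g_k)-\sigma_k^L(g_k)\big|\Big]\le\rho^{L+1}\left(\frac{2(1-r_K(\pi))}{1-\rho^2}\right)^{1/2}\left(\sum_{k=1}^N\mathbb E\operatorname{Var}_{b_k}g_k\right)^{1/2}.$$

The second lemma bounds how much survival of the whole trajectory reveals about the individual states. Here $D$ denotes relative entropy, and throughout the paper
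$$p=\frac{1+\rho}{1-\rho}.$$

**Lemma 2.** *Under Assumption 2, let $r_K(\pi)>0$ and $\mathbb Q=\mathbb P[\,\cdot\mid s_0,\dots,s_N\in K]$. Then*
$$\sum_{k=0}^N\mathbb E_{\mathbb Q}\,D\big(\mathbb Q[s_k\in\cdot\mid i_k]\,\big\|\,b_k\big)\le p\log\frac1{r_K(\pi)}.$$

### 3.3 Comparison with the Exact Problem

Write $|\sigma|$ for total mass, and consider the recursion
$$V_N(\xi_N)=\sigma_N^L(K),\qquad V_k(\xi_k)=\sup_{u\in\mathcal U}\int\big|T_{u,y}[\sigma_k^L]\big|\,V_{k+1}(\xi_{k+1})\,\nu(dy),\tag{2}$$
where $\xi_{k+1}$ is the update of $\xi_k$ by $(u,y)$. The weights in (2) integrate to $\sigma_k^L(K)\le1$. Hence (2) is the DP of a fully observed decision process with one extra absorbing state, representing failure.

Let $\hat r_L(\pi)$ be the value of a policy in that process. Standard finite horizon theory (Bertsekas and Shreve, 1996, Ch. 8) gives $V_0(b_0)=\sup_{\pi\in\Pi}\hat r_L(\pi)$. If the suprema in (2) have Borel maximizers, as they do for finite $\mathcal U$, these form a policy $\pi_L\in\Pi_L$ with $\hat r_L(\pi_L)=V_0(b_0)$.

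**Theorem 1.** *Suppose Assumption 1 holds and*
$$\varepsilon:=10\sqrt{\frac{\rho^{L+1}}{1-\rho^2}}<\frac12 .$$
*Then for all $K$, $N$ and $\pi\in\Pi$,*
$$|\hat r_L(\pi)-r_K(\pi)|\le\frac{\varepsilon}{1-\varepsilon}\,\big(1-r_K(\pi)\big).\tag{3}$$
*Consequently $|V_0(b_0)-r^*|\le\frac{\varepsilon}{1-\varepsilon}(1-r^*)$. When $\pi_L$ exists, it satisfies*
$$1-r_K(\pi_L)\le\frac{1-r^*}{1-2\varepsilon}.$$

The required window therefore does not grow as failures become rarer. Over long horizons, however, $r^*$ may itself be exponentially small. The relevant quantity is then the failure rate $-N^{-1}\log r^*$, which the next theorem controls.

**Theorem 2.** *Suppose Assumption 2 holds. Then for all $K$, $N$ and $L\ge0$,*
$$r_L^*\ \ge\ (r^*)^{\,1+\frac{p}{L+1}}.\tag{4}$$
*In particular, policies that use only the posterior achieve $r_0^*\ge(r^*)^{2/(1-\rho)}$.*

**Theorem 3.** *Let $\rho\in(0,1)$.*

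*(a) For every $\lambda\in(0,\sqrt\rho)$ there is $c>0$ with the following property. For each $L\ge 0$, some finite system satisfying Assumption 1 has, for some $K$ and $N$,*
$$r^*-r_L^*\ge c\lambda^L\ge c\lambda^L(1-r^*).$$

*(b) For every $L\ge0$ and $h<1+p/(L+1)$, some finite system satisfying Assumption 2 has $r_L^*<(r^*)^h$ for some $K$ and $N$.*

Under Assumption 2, the relative loss in failure probability thus decays exponentially in $L$. The worst-case relative loss in failure rate is exactly $p/(L+1)$.

### 3.4 Relationship to the Additive Cost Formulation

One might try to apply additive-cost window bounds to the augmented system of Ding et al. (2013). However, its failure bit is absorbing, so mixing of the original system is not inherited.

Conditioning on survival does not repair this. In the example for Theorem 3(a), two normalized information states remain mutually singular for arbitrarily many steps while receiving identical data. Theorem 1 holds because such long memory forces survival to be improbable. This is why the weight $\alpha_k^2$ appears in Lemma 1.

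## 4 Case Studies and Computational Issues

### 4.1 Temperature Regulation

Let the mode $q_k$ be observed exactly, with $q_0$ known and with transitions that depend only on $(q_k,u_k)$. Let
$$x_{k+1}=A(q_{k+1})x_k+c(q_k,q_{k+1},u_k)+v_k,\qquad y^x_k=C(q_k)x_k+w_k.\tag{5}$$
Here $x_0$, $v_k\sim\mathcal N(0,\Sigma_v)$ and $w_k\sim\mathcal N(0,\Sigma_w)$ are independent nondegenerate Gaussian vectors. The posterior is given by the Kalman filter, whose covariance we denote by $P_k$.

**Proposition 1.** *Suppose that for all modes and all attainable $P_k$,*
$$AP_kA^\top\preceq\kappa_1\Sigma_v,\qquad C^\top\Sigma_w^{-1}C\succeq\kappa_2\Sigma_v^{-1},$$
*where $\kappa_1\in(0,\infty]$ and $\kappa_2\ge0$. If $\kappa_1<\infty$ or $\kappa_2>0$, then (5) satisfies Assumption 2 with*
$$\rho^2=\frac1{(1+1/\kappa_1)(1+\kappa_2)}.$$

The $n$-room heating example of Lesser and Oishi (2014) has $C=I$, $\Sigma_v=v^2I$ and $\Sigma_w=w^2I$. Taking $\kappa_1=\infty$ gives $\rho=w/\sqrt{v^2+w^2}$, whatever the coupling between rooms. If also $\|A\|\le1$ and $P_0\preceq w^2I$, then $P_k\preceq w^2I$ for all $k$, and we may take $\rho=w^2/(v^2+w^2)$.

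In the latter case with $v=w$, Theorem 2 shows that feedback from the Kalman mean and the mode achieves at least $(r^*)^4$. Theorem 1 with $L=20$ gives a controller whose failure probability is at most $1.02$ times the optimum. Both statements hold for any number of rooms, any horizon and any safe set.

### 4.2 Nonlinear Dynamics and Hidden Modes

**Proposition 2.** *Suppose $\tau$ has a positive density with respect to a fixed $\sigma$-finite measure, and that for some $\Gamma>1$,*
$$\tau(s'\mid s,u)\,\tau(\bar s'\mid\bar s,u)\le\Gamma\,\tau(\bar s'\mid s,u)\,\tau(s'\mid\bar s,u)$$
*for all states and inputs. Then Assumption 2 holds with $p=\sqrt\Gamma$, for every observation model.*

This covers compact hybrid state spaces and compact input sets with a continuous positive transition density. The mode may be hidden and may depend on the continuous state.

### 4.3 Computational Challenges

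For the heating example, (2) has at most $n(L+1)$ real state variables in place of a density. Its weights are Gaussian integrals over at most $L+1$ copies of $K$. Solving it numerically still requires discretization, and we make no claim about running time.

Theorem 2 is an existence result, and we do not claim that $\pi_L$ attains (4). The skid-steered vehicle of Lesser and Oishi has deterministic continuous dynamics and is covered by neither proposition.

## 5 Conclusion

When consecutive states have posterior maximal correlation at most $\rho<1$, a number of indicators logarithmic in the desired relative accuracy suffices to approximate the optimal failure probability. This number does not depend on the horizon, the dimension or the safe set. Under hypercontractivity, the failure rate can require a window inversely proportional to the accuracy, and we have found the exact constant. The extremal examples are finite systems that depend on $L$. We have not determined the best constants within the Gaussian class (5).

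## 6 Appendix

### 6.1 Proof of Lemma 1

For $t\le k$ define
$$f_{t,k}(s)=\mathbb P[s_t,\dots,s_{k-1}\in K\mid s_k=s,\,i_k],\qquad\alpha_{t,k}=b_k(f_{t,k}).$$
Put $f_k=f_{0,k}$, so that $\alpha_k=\alpha_{0,k}\le\alpha_{t,k}$. For $t=\max(k-L,0)$ we have $\alpha_{t,k}\sigma_k^L=f_{t,k}b_k$.

Given $(s_j,i_j)$, the past is independent of all later states and observations. Hence
$$f_{t,j+1}(s_{j+1})=\mathbb E\big[\mathbf 1_K(s_j)f_{t,j}(s_j)\mid s_{j+1},i_k\big],\qquad t\le j<k.\tag{6}$$

*Step 1: the variances are summable.* Let $X=\mathbf 1_K(s_k)f_k(s_k)$. By (6) and Assumption 1, $\operatorname{Var}_{b_{k+1}}f_{k+1}\le\rho^2\operatorname{Var}(X\mid i_{k+1})$. The variables $X$ and $f_{k+1}(s_{k+1})$ have the same mean given $i_{k+1}$, so
$$\mathbb Ef_k(s_k)^2-\mathbb Ef_{k+1}(s_{k+1})^2\ \ge\ \mathbb EX^2-\mathbb Ef_{k+1}(s_{k+1})^2\ \ge\ (\rho^{-2}-1)\,\mathbb E\operatorname{Var}_{b_{k+1}}f_{k+1}.$$
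Sum over $k<N$, using $f_0=1$ and $\mathbb Ef_N(s_N)^2\ge r_K(\pi)^2\ge2r_K(\pi)-1$. This gives
$$\sum_{k=1}^N\mathbb E\operatorname{Var}_{b_k}f_k\le\frac{2\rho^2}{1-\rho^2}\,\big(1-r_K(\pi)\big).\tag{7}$$

*Step 2: areas contract.* The terms with $k\le L$ in the lemma vanish. Fix $k>L$, put $t=k-L$, and condition on $i_k$. Let $H_j$ be the $L^2$ space of the conditional law of $s_j$, and let $R_j:H_j\to H_{j+1}$ be conditional expectation. In each space define
$$\operatorname{Area}(f,g)=\big(\|f\|^2\|g\|^2-\langle f,g\rangle^2\big)^{1/2}.$$

Every plane in $H_j$ has an orthonormal basis in which one vector has mean zero. Under $R_j$, the image of that vector has norm at most $\rho$, and the image of the other has norm at most $1$. So $R_j$ multiplies areas by at most $\rho$. Multiplication by $\mathbf 1_K$ is a contraction and does not increase areas.

By (6), the operator $R_{k-1}\mathbf 1_K\cdots R_t\mathbf 1_K$ maps $f_t$ to $f_k$ and $1$ to $f_{t,k}$. Therefore
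$$\operatorname{Area}(f_k,f_{t,k})\le\rho^L\operatorname{Area}(f_t,1)=\rho^L\operatorname{Var}(f_t(s_t)\mid i_k)^{1/2}.$$
The Cauchy–Schwarz inequality for exterior products now gives
$$\begin{aligned}\alpha_k\alpha_{t,k}\big|\sigma_k(g_k)-\sigma_k^L(g_k)\big|&=\big|\langle f_k,g_k\rangle\langle f_{t,k},1\rangle-\langle f_k,1\rangle\langle f_{t,k},g_k\rangle\big|\\&\le\operatorname{Area}(f_k,f_{t,k})\operatorname{Area}(g_k,1)\\&\le\rho^L\operatorname{Var}(f_t(s_t)\mid i_k)^{1/2}\,(\operatorname{Var}_{b_k}g_k)^{1/2}.\end{aligned}$$

Finally, $\alpha_k\le\alpha_{t,k}$ and $\mathbb E\operatorname{Var}(f_t(s_t)\mid i_k)\le\mathbb E\operatorname{Var}_{b_t}f_t$. Take expectations, sum over $k$, and apply Cauchy–Schwarz and (7). ∎

### 6.2 Proof of Lemma 2

Write $\mathcal D(X\mid Y)=\mathbb E_{\mathbb Q}D(\mathbb Q_{X\mid Y}\|\mathbb P_{X\mid Y})$ and $D_0=D(\mathbb Q\|\mathbb P)=-\log r_K(\pi)$. By the chain rule, each $\mathcal D(X\mid Y)$ lies in $[0,D_0]$. By convexity,
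$$\mathcal D(X\mid Y)\le\mathcal D(X\mid Y,Z)\quad\text{whenever }\ \mathbb P_{X\mid Y,Z}=\mathbb P_{X\mid Y}.\tag{8}$$
Set
$$d_k=\mathcal D(s_k\mid i_k),\qquad e_0=d_0,\qquad e_{k+1}=\mathcal D(s_{k+1},y_{k+1}\mid s_k,i_k).$$
The chain rule and (8) give $\sum_{k=0}^Ne_k\le D_0$.

We use the entropy form of hypercontractivity (cf. Carlen and Cordero-Erausquin, 2009). Let $P$ be a pair law satisfying the inequality of Assumption 2, and let $D(Q\|P)<\infty$. Take $f,g$ to be the densities of the marginals of $Q$ with respect to those of $P$, raised to the power $1/(1+\rho)$. Then $\mathbb E_Q\log(fg)\le D(Q\|P)+\log\mathbb E_P[fg]\le D(Q\|P)$, that is,
$$D(Q_1\|P_1)+D(Q_2\|P_2)\le(1+\rho)D(Q\|P).\tag{9}$$

Let $a=\mathcal D(s_k\mid i_{k+1})$ and $c=\mathcal D(s_{k+1}\mid s_k,i_{k+1})$. The chain rule gives $c\le e_{k+1}$ and
$$a+c=\mathcal D(s_k,s_{k+1}\mid i_{k+1})\le\mathcal D(s_k,s_{k+1},y_{k+1}\mid i_k)=d_k+e_{k+1}.$$
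Applying (9) conditionally on $i_{k+1}$ gives $a+d_{k+1}\le(1+\rho)(a+c)$. Hence
$$d_{k+1}\le\rho(a+c)+c\le\rho d_k+(1+\rho)e_{k+1}.$$
Summing over $k$ and using $d_0=e_0$ yields $(1-\rho)\sum_kd_k\le(1+\rho)D_0$. ∎

### 6.3 Proof of Theorem 1

Fix $\pi$, and put $F=1-r_K(\pi)$ and $\delta=\rho^{L+1}/(1-\rho^2)$. Run the system for one extra step with a fixed input, so that $r_K(\pi)=\mathbb E\alpha_{N+1}$.

Define $\beta_0=1$ and
$$\beta_{k+1}=\beta_k\,\frac{\alpha_{t,k+1}}{\alpha_{t,k}},\qquad t=\max(k-L,0),$$
with $\beta_{k+1}=0$ if $\beta_k=0$. The denominator is positive whenever $\beta_k>0$, because $\alpha_{t,k}$ is nondecreasing in $t$.

By Bayes' rule, the ratio equals $|T_{u_k,y_{k+1}}[\sigma_k^L]|$ divided by the true conditional density of $y_{k+1}$ given $i_k$. Since $\sigma^L_k\ll b_k$, it follows that $\hat r_L(\pi)=\mathbb E\beta_{N+1}$. Both $(\alpha_k)$ and $(\beta_k)$ are nonnegative supermartingales for the observation filtration.

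*Step 1: stopping.* Let $\eta=5\sqrt\delta=\varepsilon/2$. Let $\zeta$ be the first $k\le N$ at which $\alpha_k<\eta$ or $\beta_k>2\alpha_k$, and let $\zeta=N+1$ if there is none. Then $\zeta\ge1$. Put
$$S=\mathbb E[\alpha_\zeta\mathbf 1_{\zeta\le N}].$$

Call a random variable $\phi\in[0,1]$ a *test* if it is determined by the observations up to time $\zeta$ and equals $1$ on $\{\zeta=N+1\}$. By optional stopping, for every test,
$$\text{both }\ \mathbb E[\alpha_\zeta\phi]\ \text{ and }\ r_K(\pi)\ \text{ lie in }\ [\mathbb E\alpha_\zeta-S,\ \mathbb E\alpha_\zeta].\tag{10}$$
Let $\Delta$ be the supremum of $|\mathbb E[(\beta_\zeta-\alpha_\zeta)\phi]|$ over all tests.

*Step 2: a telescoping identity.* Fix a test. On $\{k\le\zeta\}$ define
$$g_k(s)=\mathbb E\Big[\phi\prod_{j=k}^{\zeta-1}\mathbf 1_K(s_j)\ \Big|\ s_k=s,\,i_k\Big].$$
Thus $g_\zeta$ is the constant function $\phi$, and $b_0(g_0)=\mathbb E[\alpha_\zeta\phi]$.

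On $\{k<\zeta\}$, with $t=\max(k-L,0)$, the Markov property gives
$$\alpha_{t,k}\,\sigma_k^L(g_k)=\mathbb E\Big[\phi\prod_{j=t}^{\zeta-1}\mathbf 1_K(s_j)\ \Big|\ i_k\Big]=\mathbb E\big[\alpha_{t,k+1}\,\sigma_{k+1}^{L+1}(g_{k+1})\mid i_k\big].$$
Hence $\beta_k\sigma_k^L(g_k)=\mathbb E[\beta_{k+1}\sigma_{k+1}^{L+1}(g_{k+1})\mid i_k]$ on that event. Taking expectations and summing over $k=0,\dots,N$ gives
$$\mathbb E[(\beta_\zeta-\alpha_\zeta)\phi]=\sum_{k=1}^N\mathbb E\Big[\mathbf 1_{k<\zeta}\,\beta_k\big(\sigma_k^L(g_k)-\sigma_k^{L+1}(g_k)\big)\Big].\tag{11}$$

*Step 3: bounding $\Delta$.* On $\{k<\zeta\}$ we have $g_k(s_k)=\mathbf 1_K(s_k)\,\mathbb E[g_{k+1}(s_{k+1})\mid s_k,i_k]$. Jensen's inequality and Assumption 1 give
$$\begin{aligned}\mathbb E[g_k(s_k)^2\mid i_k]&\le\mathbb E\big[\mathbb E[g_{k+1}(s_{k+1})\mid s_k,i_{k+1}]^2\mid i_k\big]\\&\le\mathbb E\big[g_{k+1}(s_{k+1})^2-(1-\rho^2)\operatorname{Var}_{b_{k+1}}g_{k+1}\mid i_k\big].\end{aligned}$$
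Summing up to time $\zeta$ and using (10),
$$(1-\rho^2)\sum_{k=1}^N\mathbb E[\mathbf 1_{k<\zeta}\operatorname{Var}_{b_k}g_k]\le1-\mathbb E[\alpha_\zeta\phi]^2\le2(F+S).$$

On $\{k<\zeta\}$ we also have $\beta_k\le2\alpha_k\le2\alpha_k^2/\eta$. In (11), add and subtract $\sigma_k(g_k)$. Then apply Lemma 1 to the functions $\mathbf 1_{k<\zeta}\,g_k$, once with $L$ and once with $L+1$. We obtain
$$\Delta\le\frac2\eta\cdot2\rho^{L+1}\cdot\frac{2\sqrt{F(F+S)}}{1-\rho^2}\le\frac{8\delta}{\eta}(F+S).\tag{12}$$

*Step 4: bounding $S$.* First,
$$\mathbb P[\zeta\le N]\le\mathbb E[1-\alpha_\zeta]+S\le F+S.$$
So the event $\{\zeta\le N,\ \alpha_\zeta<\eta\}$ contributes at most $\eta(F+S)$ to $S$.

The event $B=\{\zeta\le N,\ \beta_\zeta>2\alpha_\zeta\}$ contributes at most $\mathbb E[(\beta_\zeta-\alpha_\zeta)\mathbf 1_B]$. This is at most $2\Delta$, because $1$ and $1-\mathbf 1_B$ are tests. With (12),
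$$\Delta+S\le\Big(\eta+\frac{24\delta}\eta\Big)(F+S)\le\varepsilon(F+S).$$
In particular $F+S\le F/(1-\varepsilon)$, and so $\Delta+S\le\varepsilon F/(1-\varepsilon)$.

*Step 5: conclusion.* Let $\phi=\mathbb E[\beta_{N+1}\mid i_\zeta]/\beta_\zeta$, with $\phi=1$ if $\beta_\zeta=0$. This is a test, and $\hat r_L(\pi)=\mathbb E[\beta_\zeta\phi]$. By (10), $|\hat r_L(\pi)-r_K(\pi)|\le\Delta+S$, which proves (3).

Equivalently, every policy satisfies
$$\frac{1-2\varepsilon}{1-\varepsilon}\big(1-r_K(\pi)\big)\le1-\hat r_L(\pi)\le\frac{1-r_K(\pi)}{1-\varepsilon}.$$
Taking infima over $\pi$ gives the bound on $V_0(b_0)$. Applying the left inequality to $\pi_L$ then gives the last claim. ∎

### 6.4 Proof of Theorem 2

Fix $\pi$ with $r_K(\pi)>0$, keep the notation of Section 6.2, and put $M=L+1$. By Lemma 2, there is a residue class modulo $M$ whose members $t\in\{1,\dots,N-1\}$ satisfy
$$\sum_td_t\le pD_0/M.\tag{13}$$
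Call these times, together with $0$, the *reset times*. For a reset time $t$, let $t'$ be the next one, or $N$ if there is none. Then $t'-t\le M$. Let
$$\omega_t=(u_t,\dots,u_{t'-1},\ s_{t+1},\dots,s_{t'},\ y_{t+1},\dots,y_{t'}).$$
Let $G_t(\cdot\mid s,i)$ be the law of this block when the state at time $t$ is $s$ and $\pi$ is run from the information vector $i$.

*A randomized controller.* At each reset time, the controller draws a fictitious past $\tilde\imath_t$ from $\mathbb Q[i_t\in\cdot\mid b_t]$, evaluated at its actual posterior. Until time $t'$ it runs $\pi$ as though its past had been $\tilde\imath_t$. Denote the resulting law by $\tilde{\mathbb P}$. We compare it with an auxiliary law $\tilde{\mathbb Q}$. The two are generated by the following kernels.

| Variable | Under $\tilde{\mathbb P}$ | Under $\tilde{\mathbb Q}$ |
|---|---|---|
| $s_0$ | $b_0$ | $\mathbb Q[s_0\in\cdot]$ |
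| $\tilde\imath_t$ | $\mathbb Q[i_t\in\cdot\mid b_t]$ | $\mathbb Q[i_t\in\cdot\mid b_t,s_t]$ |
| $\omega_t$ | $G_t(\cdot\mid s_t,\tilde\imath_t)$ | $\mathbb Q[\omega_t\in\cdot\mid s_t,\ i_t=\tilde\imath_t]$ |

Under $\mathbb Q$, the posterior $b_t$ is a function of $i_t$. Under all these laws, $(s_{t'},b_{t'})$ is the same function of $(b_t,\omega_t)$. By induction over reset times, $(s_t,b_t,\tilde\imath_t,\omega_t)$ therefore has the same law under $\tilde{\mathbb Q}$ as $(s_t,b_t,i_t,\omega_t)$ has under $\mathbb Q$. In particular, all states lie in $K$ almost surely under $\tilde{\mathbb Q}$.

*Its safety probability.* With $I_{\mathbb Q}$ denoting mutual information, the chain rule gives
$$D(\tilde{\mathbb Q}\|\tilde{\mathbb P})=d_0+\sum_t\mathcal D(\omega_t\mid s_t,i_t)+\sum_tI_{\mathbb Q}(i_t;s_t\mid b_t),$$
where the sums run over reset times. By (8) and the chain rule, the first two terms total at most $D_0$.

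The mutual information vanishes at $t=0$. For $t\ge1$, since $\mathbb P[s_t\in\cdot\mid i_t]=b_t$,
$$I_{\mathbb Q}(i_t;s_t\mid b_t)=d_t-\mathcal D(s_t\mid b_t)\le d_t.$$
By data processing and (13),
$$-\log\tilde{\mathbb P}[s_0,\dots,s_N\in K]\le D(\tilde{\mathbb Q}\|\tilde{\mathbb P})\le(1+p/M)D_0.$$

*Removing the randomization.* Write $\tilde\imath_t=\Psi_t(b_t,U_t)$ with Borel maps $\Psi_t$ and independent uniform variables $U_t$. By Fubini's theorem, some fixed value of $(U_t)$ gives a safety probability of at least $r_K(\pi)^{1+p/M}$.

For this value, $u_k$ depends only on the posterior at the latest reset time $t\ge k-L$ and on the inputs and observations since then. These are functions of $\xi_k$, so the policy lies in $\Pi_L$. Taking the supremum over $\pi$ proves (4). ∎

### 6.5 Proof of Theorem 3

In both examples the state consists of a hidden component $\theta_k$ and an exactly observed mode.

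**(a)** Choose $\vartheta\in(\lambda^2,\rho)$ and a small $\delta\in(0,\vartheta)$. Let $\theta_k$ be an uncontrolled stationary Markov chain on $\{0,1,2,3\}$, with stationary masses $\varpi(1)=\varpi(3)=\delta$ and $\varpi(2)=\delta^3$. The law $J$ of two consecutive states has
$$J(2,2)=\vartheta\delta^3,\qquad J(1,2)=J(2,3)=(1-\vartheta)\delta^3,\qquad J(1,1)=J(3,3)=\delta^2.$$
Its other entries on $\{1,2,3\}^2$ are zero. The row and column of state $0$ are determined by the marginals, so $J(0,2)=J(2,0)=0$.

To bound the maximal correlation, subtract constants so that $f(0)=g(0)=0$. Then $(\mathbb Ef)^2\le3\delta\|f\|_2^2$, and likewise for $g$. The matrix $J(i,j)/\sqrt{\varpi(i)\varpi(j)}$ on $\{1,2,3\}$ has diagonal $(\delta,\vartheta,\delta)$ and superdiagonal entries at most $\delta$, so its norm is at most $\vartheta+\delta$. The maximal correlation is therefore at most $(\vartheta+4\delta)/(1-3\delta)$.

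Fix $\delta$ so small that this bound is at most $\rho$ and $\vartheta J(0,0)/\varpi(0)\ge\lambda^2$. Let $n=\lceil L/2\rceil$ and $N=2n+3$. Consider two paths, indexed by times $1,\dots,N$:
$$a^0=(\underbrace{2,\dots,2}_n,\,2,3,3,\,\underbrace{0,\dots,0}_n),\qquad a^1=(\underbrace{0,\dots,0}_n,\,1,1,2,\,\underbrace{2,\dots,2}_n).$$
They differ at every time. Passing from one to the other would require one of the transitions $2\to0$, $0\to2$, $2\to1$, $1\to3$ or $3\to2$, and all of these have probability zero. Each path has probability at least $c'\lambda^{2n}$, with $c'>0$ independent of $n$.

Take $\mathcal U=\{0,1\}$. The mode shows the time and the previous input. At time $1$ only, it also shows an independent fair bit $z$. Every state at time $0$ is safe. At later times, safety requires:

- $\theta_1=a_1^z$;
- $\theta_k\in\{a_k^0,a_k^1\}$ and $u_{k-1}=0$, for $1\le k<N$;
- $\theta_N=a_N^{u_{N-1}}$.

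The observations are independent of the hidden chain, so Assumption 1 holds. A run is safe exactly when $\theta$ follows $a^z$, $u_{N-1}=z$, and all earlier inputs are zero. Hence $r^*=\frac12(\mathbb P[a^0]+\mathbb P[a^1])$.

Since $N-1-L\ge2$, the statistic $\xi_{N-1}$ does not depend on $z$ when the earlier inputs are zero. A policy in $\Pi_L$ can therefore succeed for at most one value of $z$. It follows that $r^*-r_L^*\ge\frac12c'\lambda^{2n}\ge\frac12c'\lambda^{L+1}$.

**(b)** Put $M=L+1$, $a=1+\rho$ and $c=\rho/8$, and define $\eta$ by $\eta^{1-1/a}=c$. For a prime $m$, put $\delta=\eta/m$ and $\ell=c\,\delta^{1/p}$.

The hidden component takes values in $\mathbb F_m\cup\{*\}$. Its initial law $\varpi$ gives mass $\delta$ to each element of the field $\mathbb F_m$ and mass $1-\eta$ to $*$. For a partial matching $E\subseteq\mathbb F_m\times\mathbb F_m$, let $J_E$ be the pair law with both marginals $\varpi$ and
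$$J_E(i,j)=\delta\ell\,\mathbf 1_E(i,j),\qquad i,j\in\mathbb F_m.$$
The entries involving $*$ are nonnegative because $\ell\le1$ and $\eta\le1/2$.

*Each $J_E$ is hypercontractive.* Let $f^\circ=f-f(*)$ and $g^\circ=g-g(*)$. Hölder's inequality gives $|\mathbb Ef^\circ|\le c\|f^\circ\|_a$, and hence $\|f^\circ\|_a\le2\|f-\mathbb Ef\|_a$. The same holds for $g$.

Since $E$ is a matching and $a\le2$,
$$|\mathbb E[f^\circ g^\circ]|\le\delta\ell\Big(\sum_i|f^\circ(i)|^a\Big)^{1/a}\Big(\sum_j|g^\circ(j)|^a\Big)^{1/a}=c\,\|f^\circ\|_a\|g^\circ\|_a,$$
where we used $2/a-1=1/p$. Since $4(c+c^2)\le\rho$, it follows that
$$\mathbb E[fg]\le\mathbb Ef\,\mathbb Eg+\rho\,\|f-\mathbb Ef\|_a\|g-\mathbb Eg\|_a.$$
Ricard and Xu (2016) prove that $(\mathbb Ef)^2+(a-1)\|f-\mathbb Ef\|_a^2\le\|f\|_a^2$ on any probability space, for $1<a\le2$. Cauchy–Schwarz then gives $\mathbb E[fg]\le\|f\|_a\|g\|_a$.

*The system.* The mode is $(k\bmod M,\,z_k)$, where $z_0=0$ and $z_1,z_2,\dots$ are independent and uniform on $\mathbb F_m^2$. Inputs lie in $\mathbb F_m$. From time $k$ to $k+1$, the hidden component moves by the kernel $J_E(\theta,\cdot)/\varpi(\theta)$, where
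$$E=\begin{cases}\{(u_k,\ z_k\cdot z_{k+1})\}&\text{if }M\text{ divides }k,\\ \text{the diagonal}&\text{if }M\text{ does not divide }k\text{ and }u_k=0,\\ \emptyset&\text{otherwise.}\end{cases}$$
Given the observations, consecutive hidden states have law $J_E$. So Assumption 2 holds, and $b_k$ is $\varpi$ times a point mass at the current mode.

Let $K=\{\theta\ne*\}$ and $N=(n+1)M+1$ for an integer $n\ge1$. The conditional safety probability given the observations is $\delta\ell^N$ if the inputs at times not divisible by $M$ are zero and
$$u_{jM}=z_{(j-1)M}\cdot z_{(j-1)M+1},\qquad j=1,\dots,n+1.\tag{14}$$
Otherwise it is zero. Hence $r^*=\delta\ell^N$.

*Window policies.* Fix a policy in $\Pi_L$. When the intermediate inputs are zero, $u_{jM}=\chi_j(Z_j)$ for some function $\chi_j$ of the block $Z_j=(z_{(j-1)M+1},\dots,z_{jM})$. These blocks are independent.

For $j\ge2$, let $z$ be the last entry of $Z_{j-1}$ and $z'$ the first entry of $Z_j$. The indicator that $\chi_j(Z_j)$ satisfies (14) is
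$$H_j(Z_{j-1},Z_j)=\frac1m\sum_{x\in\mathbb F_m}\exp\Big(\frac{2\pi\mathrm i}m\,x\big(z\cdot z'-\chi_j(Z_j)\big)\Big).$$
Regard $H_j$ as an integral operator between the $L^2$ spaces of the two blocks. We bound it by the usual inner product argument (Chor and Goldreich, 1988).

The summand with $x=0$ has norm $1$. For $x\ne0$, the $m^2\times m^2$ matrix $\exp(2\pi\mathrm i\,x\,z\cdot z'/m)$ is $m$ times a unitary matrix, so it has norm $1/m$ as an integral operator for the uniform measure. Conditioning on $z$ or $z'$, and multiplying by a function of modulus one, do not increase norms. Thus $\|H_j\|\le2/m$, and
$$r_K(\pi)\le r^*\,\langle1,H_2\cdots H_{n+1}1\rangle\le r^*(2/m)^n.$$

For fixed $n$, we have $-\log r^*=(1+N/p)\log m+O(1)$ as $m\to\infty$. Therefore
$$\liminf_{m\to\infty}\frac{\log r_L^*}{\log r^*}\ge1+\frac n{1+N/p}.$$
The right side tends to $1+p/M$ as $n\to\infty$, so it exceeds $h$ for large $n$. ∎

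### 6.6 Proof of Proposition 1

Given $i_k$, the modes are known and $(x_j,x_{j+1})$ is Gaussian. Observations after time $j$ add precision only in $x_{j+1}$. With $A$ and $C$ evaluated at $q_{j+1}$, the precision matrix therefore has blocks
$$\Omega_{11}=P_j^{-1}+A^\top\Sigma_v^{-1}A,\qquad\Omega_{12}=-A^\top\Sigma_v^{-1},\qquad\Omega_{22}\succeq\Sigma_v^{-1}+C^\top\Sigma_w^{-1}C.$$
The hypotheses give $\Omega_{11}\succeq(1+1/\kappa_1)A^\top\Sigma_v^{-1}A$ and $\Omega_{22}\succeq(1+\kappa_2)\Sigma_v^{-1}$. By Cauchy–Schwarz, $\|\Omega_{11}^{-1/2}\Omega_{12}\Omega_{22}^{-1/2}\|\le\rho$.

Take a singular value decomposition of this matrix. After separate affine changes of coordinates in $x_j$ and $x_{j+1}$, the pair becomes a product of independent bivariate normal pairs with correlations in $[0,\rho]$. For such a product, $\mathbb E[fg]\le\|f\|_{1+\rho}\|g\|_{1+\rho}$ is the hypercontractive inequality of Nelson (1973). ∎

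### 6.7 Proof of Proposition 2

We use the nonlinear power iteration, as in Gautier et al. (2021). Given $i_k$, the density of $(s_j,s_{j+1})$ is $\tau(s'\mid s,u_j)$ multiplied by a function of $s$ and a function of $s'$. On its support it has the same cross-ratio bound $\Gamma$.

By Birkhoff (1957), an integral operator with such a kernel contracts the projective distance $\operatorname{osc}\log(f/g)$ by the factor $\rho_0=(\sqrt\Gamma-1)/(\sqrt\Gamma+1)$. This applies to the conditional expectation $R$ given $s_j$ and to its adjoint $R^*$, both of which fix constants.

Fix $\rho>\rho_0$, and let $f,g$ be bounded above and away from zero. By Hölder's inequality, replacing $f$ by $(Rg)^{1/\rho}$, or $g$ by $(R^*f)^{1/\rho}$, does not decrease
$$\frac{\mathbb E[fg]}{\|f\|_{1+\rho}\|g\|_{1+\rho}}.$$
Alternate these replacements. The oscillation of the logarithm shrinks by the factor $\rho_0/\rho$ each time, so the ratio tends to $1$. It was therefore at most $1$ initially.

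Approximation extends the inequality to all bounded $f,g\ge0$. Let $\rho\downarrow\rho_0$, and then remove boundedness by monotone convergence. Finally, $(1+\rho_0)/(1-\rho_0)=\sqrt\Gamma$. ∎
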